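# A Tight 5/8 Regret Exponent for Adaptive Parallel Scheduling with Independent Job Sizes, Precedence Constraints and Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning to minimize total weighted completion time on identical machines when each period reveals only the realized cost. Earlier work in this feedback model competes with the best fixed schedule. We compete with the optimal adaptive policy, which may react to completions and leave machines idle. Job sizes are independent, with arbitrary unknown distributions on $[0,1]$. Precedence constraints, if any, are known.

For $n$ jobs and $T$ periods we obtain regret $O((n\log T)^6\,T^{5/8})$. We also prove a lower bound of $\Omega(T^{5/8}/\log T)$ for seven precedence-constrained jobs on two machines, so the exponent is tight. When job sizes are observed, the dependence on $T$ drops to $\tilde O(\sqrt T)$. Our algorithms do not run in polynomial time.

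## 1 Introduction

The standard solution concept in stochastic scheduling is a *policy*, which decides what to start next from what has happened so far [11]. On parallel machines, fixing the assignment in advance can lose an arbitrarily large factor against the best policy [13].

Benadè, Das and Lavastida [2] asked whether one can learn to schedule from the total cost alone. They obtained $\tilde O(\sqrt T)$ regret against fixed schedules, whose expected cost is linear in the $n$ mean sizes. The cost of a policy depends nonlinearly on entire distributions, so that approach does not reach the standard benchmark.

Our setting has $n$ jobs and $m$ identical machines. There are known precedence constraints, possibly none, and known weights $w_j\ge0$ summing to one. The sizes $P_j\in[0,1]$ are independent, with unknown distributions. A policy starts jobs non-preemptively, using the clock and the completions it has seen. It may randomize and may leave machines idle.

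In each of $T$ periods the learner submits a policy, which is run on fresh sizes. The learner receives only the cost $\sum_j w_jC_j$, where $C_j$ is the completion time of job $j$. What the policy saw while running is not returned. This is the usual meaning of bandit feedback for adaptive problems [4, 15].

Let OPT be the infimum of the expected cost over all policies. The *gap* $\Delta(\pi)$ is the expected cost of $\pi$ minus OPT, and

$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\Delta(\pi^t).$$

> *Can the optimal adaptive policy be learned from costs alone with regret polynomial in $n$, and what is the right dependence on $T$?*

### 1.1 Our Contributions

**Upper Bound.** The first result makes no assumption on the support or smoothness of the distributions.

**Theorem 1.1.** *For independent sizes in $[0,1]$ and policies that may idle, there is an algorithm under bandit feedback with regret $O((n\log T)^6\,T^{5/8})$.*

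This covers the parallel problem of [2] with independent sizes, as well as its weighted version. It also covers the makespan of a task graph with a single final job, by placing all weight on that job. We have not optimized the power of $n\log T$.

**Lower Bound.** The exponent cannot be improved for this class.

**Theorem 1.2.** *There is a precedence graph on seven equally weighted jobs such that, on two machines, every algorithm under bandit feedback has regret $\Omega(T^{5/8}/\log T)$ for some independent sizes in $[0,1]$.*

**Full Feedback.** The loss over $\sqrt T$ is caused by the feedback.

**Theorem 1.3.** *In the setting of Theorem 1.1, if all sizes are revealed after each period, regret $O((n\log T)^4\sqrt T)$ is achievable.*

### 1.2 Related Work

The closest work is [2] and its successor on local search [3]. Both allow correlated sizes and are computationally efficient, but they compete with fixed schedules. Optimizing over policies is computationally hard even for known distributions [12].

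Gatmiry et al. [4] obtain $\tilde O(\sqrt T)$ bandit regret for prophet inequalities and Pandora's box. Zhuo, Gupta and Nagarajan [15] treat finite Markov decision processes under this feedback. They show that exponential dependence on the episode length is necessary in general, and improve on it for ordered processes. General results for independent variables [1, 6] assume semi-bandit feedback, which reveals individual outcomes. We know of no earlier bound polynomial in $n$ for our benchmark and feedback.

Several ingredients have precedents.

- Lemma 3.2 adapts monotonicity arguments for product distributions [1, 5] to jobs that run concurrently.
- Linearizing after a rough estimate is classical, and is used for bandits in [10].
- Lemma 3.6 uses the determinant criterion for designs with nuisance parameters [8]. Its treatment of large action sets is in the spirit of [7].
- The lower bound follows Assouad's method [14].

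## 2 Overview of Results

A policy can report a rare event by delaying its last job. Attached to a nearly optimal policy, this yields a sample of a rounded job size at regret $\mathrm{poly}(n,\log T)$.

With $K^5$ samples, the increments of a distribution function inside each of $K$ quantile bins are known to accuracy $\epsilon=K^{-3}$. Its $K$ values at the bin boundaries are still too uncertain. We learn what we need about them by comparing costs, at regret $K^2/\epsilon=K^5$. Balancing this against $T\epsilon$ gives $K=T^{1/8}$.

Three obstacles remain. Optimal policies must be stable under small changes of the distribution functions. A policy can report only what it sees before its last start. Finally, treating the error inside bins as arbitrary misspecification would amplify it by $\sqrt K$ [9] and erase the gain.

**Conventions.** Write $S_j$ for the start time of job $j$. Since $\sum_jw_j\mathbb EP_j$ does not depend on the policy, gaps can be computed from $c_0=\sum_jw_jS_j$.

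Weightless jobs without successors can be removed, repeatedly, and run at the end. We therefore assume that every job without a successor has positive weight.

Put $\ell=C_0\,n\log T$ for a large absolute constant $C_0$, on which hidden constants do not depend. We assume $\ell\le T$, since otherwise both upper bounds are trivial. "With high probability" means except with probability $T^{O(1)}e^{-\ell}$. For an empirical frequency $\hat p$ from $R$ trials, we use the Chernoff bound

$$\Pr\big[\,|\sqrt{\hat p}-\sqrt p|>\sqrt{t/R}\,\big]\le2e^{-t}.\tag{1}$$

## 3 Upper Bounds

### 3.1 Rounding and Stability

A *cell* is a dyadic interval $I=[a,b)\subseteq[0,1]$, closed on the right if $b=1$. At resolution $\epsilon=2^{-i}\ge1/T$, each job has its own binary tree of cells. The root is $[0,1]$, the children of a cell are its halves, and all leaves have length at least $\epsilon$.

The *rounded size* of job $j$ is the right endpoint of the leaf containing $P_j$. Let $D_j$ be the law of that leaf, and let $D=\prod_jD_j$.

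A *grid policy* sees only rounded sizes and treats each job as running for its rounded size. It starts jobs at multiples of $\epsilon$, and never has all machines idle while a job is unstarted. Its start times are thus at most $n-1$.

We regard simultaneous starts as made in an order chosen by the policy. A run *reaches* the cell $I=[a,b)$ of job $j$ if $P_j\ge a$ and some job is started after $j$, at time at least $S_j+a$. Let $p_\pi(I)$ be the probability of this event. Deleting a step in which all machines are idle delays no start and does not change which leaves are reached. We make such deletions without comment.

Fix a policy $\pi^*$ with gap at most $1/T$, and write $p^*=p_{\pi^*}$. The trees are *adequate* if $p^*(I)|I|\le\epsilon$ for every leaf $I$.

**Lemma 3.1.** *If the trees are adequate, some randomized grid policy has gap at most $\ell\epsilon$ and reaches every leaf $I$ with probability at least $p^*(I)$.*

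*Proof.* Simulate $\pi^*$ on a virtual clock that can be paused. When a rounded job ends, draw its virtual size from the true distribution conditioned on its leaf. Pause in two situations.

1. When $\pi^*$ starts a job, pause until the next multiple of $\epsilon$ and start it.
2. Suppose the virtual age of $j$ equals the left endpoint of a leaf $[a,b)$, its size is at least $a$, and some job is unstarted. Pause until real time is at least $b$ past the real start of $j$.

The second rule ensures that virtual sizes are known when needed. It also ensures that, while starts remain, each real job ends no later than its virtual copy. The policy is therefore feasible. Pauses only lengthen the time between starts, so it reaches every leaf that $\pi^*$ reaches.

The real age of $j$ minus its virtual age never decreases. Hence the second-rule pauses for $j$ total at most the length of the longest leaf of $j$ that $\pi^*$ reaches. Reaching a leaf of a given length implies reaching the first leaf of that length. By adequacy, each of the $O(\log T)$ lengths contributes at most $\epsilon$ in expectation. The expected total pause is $O(n\epsilon\log T)$. ∎

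To encourage a policy to reach a leaf $I$, define the objective

$$c_I=c_0+8\ell|I|\cdot\mathbf 1[I\text{ is not reached}]\in[0,9\ell].$$

We also allow the index $I=0$, meaning $c_0$. For a product distribution $Q$ on leaves, let $\pi_{Q,I}$ be a deterministic grid policy minimizing $\mathbb E_Qc_I$. Choose it by backward induction, so that it is optimal after every history. Hazard rates that $Q$ leaves undefined are set arbitrarily.

**Lemma 3.2.** *For a nonempty set $J$ of jobs, let $g_J(y)$ be the mean of $c_I$ under $\pi_{Q,I}$ when the leaves of $J$ are fixed to $y$ and the others follow $Q$.*

*(a) We can write $g_J=\sum_{j\in J}g_{J,j}$, where $g_{J,j}$ has total variation at most $27\ell$ as a function of $y_j$, for every choice of the other coordinates.*

*(b) Suppose that for every $j$ the distribution functions of $Q_j$ and $D_j$ differ by at most $\kappa$, and $\|Q_j-D_j\|_1\le1/n$. Then $\pi_{Q,I}$ minimizes $\mathbb E_Dc_I$ among grid policies to within $162\ell n\kappa$.*

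*Proof.* (a) Let $E_j$ be the event that $j$ is the last job of $J$ to complete, with ties broken by index. Let $g_{J,j}$ be the mean of $c_I\mathbf 1[E_j]$.

Take two rounded sizes $r<r'$ for $j$. If $I=[a,b)$ belongs to $j$, require that both exceed $a$ or neither does. Couple the two runs by using the same sizes for all other jobs. They agree up to time $S_j+r$, including the completions of other jobs at that time. This history determines whether $E_j$ holds in the first run. If it does, $E_j$ holds in the second run too.

Condition on such a history. In the first run all unfinished jobs lie outside $J$ and have their conditional laws under $Q$, so the policy continues optimally. One available continuation pretends that $j$ runs until $S_j+r'$ and copies the second run. It obtains the same value of $c_I$ as that run.

Since $c_I\ge0$, it follows that $g_{J,j}$ is nondecreasing in $y_j$ on each of at most two consecutive ranges. Its values lie in $[0,9\ell]$, which proves (a).

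(b) By multilinearity, for the policy $\pi_{Q,I}$,

$$\mathbb E_Dc_I-\mathbb E_Qc_I=\sum_{J\ne\emptyset}\ \sum_{j\in J}\Big\langle g_{J,j},\bigotimes_{k\in J}(D_k-Q_k)\Big\rangle.$$

Sum by parts in coordinate $j$ and use the $\ell_1$ bound in the others. The absolute value is at most $27\ell\kappa\,n(1+1/n)^{n-1}\le81\ell n\kappa$. The same bound holds for $\pi_{D,I}$, with $Q$ and $D$ exchanged. Combining the two bounds with the optimality of $\pi_{Q,I}$ under $Q$ gives (b). ∎

*Proof of Theorem 1.3.* After $t$ periods, use complete trees with $\epsilon\in[t^{-1/2},2t^{-1/2})$. These are adequate. Play $\pi_{Q,0}$, where $Q$ is the product of the empirical marginals.

By (1), with high probability $\kappa\le2\sqrt{\ell/t}$ and $\|Q_j-D_j\|_1\le2\sqrt{\ell/(t\epsilon)}$. The latter is at most $1/n$ once $t\ge\ell^6$. The two lemmas then give gap $O(\ell^3/\sqrt t)$. Earlier periods cost at most $n\min(T,\ell^6)\le\ell^4\sqrt T$. ∎

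### 3.2 Sampling from Costs

A *probe* for a cell $I$ is a randomized grid policy $\pi$, for trees in which $I$ is a leaf, such that

$$p_\pi(I)>0,\qquad \Delta(\pi)\le200\ell\,p_\pi(I)\,|I|.$$

**Lemma 3.3.** *Given a probe for every internal cell of job $j$, the learner can draw a fresh sample from $D_j$ at expected regret $O(\ell\log T)$.*

*Proof.* Descend from the root. At an internal cell $I=[a,b)$, repeatedly submit its probe $\pi$ with two changes.

First, if the run reaches $I$, postpone all remaining starts by $|I|$. The policy can recognize this event at time $S_j+a$, and the postponed schedule is feasible. By its last start it knows whether $P_j\in I$, and in which half.

Second, if $I$ is reached and $P_j\in I$, delay the last job $k$ by a further $(n+2)/w_k$ for the left half or $2(n+2)/w_k$ for the right half. This job has no successor, so $w_k>0$. Without this delay the cost lies in $[0,n+1]$, so the learner can read the signal. It then moves to the indicated child.

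Given $P_j\ge a$, reaching $I$ is independent of $P_j$. The child therefore has the correct conditional law, and a signal occurs with probability at least $p_\pi(I)D_j(I)$. Apart from the signal, each attempt has gap at most $(200\ell+1)p_\pi(I)|I|$. The expected regret at $I$ is thus

$$O\big(\ell|I|/D_j(I)+n\big).$$

The descent visits $I$ with probability $D_j(I)$. Cells of equal depth have total length at most one, so each depth contributes $O(\ell)$. ∎

### 3.3 The Algorithm

Each epoch starts with adequate trees and a probe for every internal cell. It builds a finite set of policies, called *arms*, and eliminates the bad ones. The survivors are used to refine the trees.

```
Algorithm 1: Learning a policy from costs
  Let every tree consist of its root.
  for ε = 1, 1/2, 1/4, ..., ε_min do
      K ← ε^(-1/3);  R ← ⌈ℓ^10 K^5⌉
      Draw R samples per job; form the bins and the arms.
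      Draw R more per job; filter the arms and compute features.
      for δ = ℓ, ℓ/2, ..., ℓε do
          Estimate the arms' gaps to within δ, up to a common shift.
          Discard arms whose estimate exceeds the least by more than 8δ.
      for each leaf I that labels a surviving arm do
          Store that arm as the probe for I, and split I.
  Play a surviving arm in all remaining periods.
```

We now describe one epoch. Each job has at most $K^3$ leaves.

**Bins.** Let $\hat D_j$ be the empirical marginals of the first batch, and put $\rho=\sqrt{\ell/R}$. Let $\mathcal Q$ consist of the product distributions $Q$ with

$$\big|\sqrt{Q_j(Y)}-\sqrt{\hat D_j(Y)}\big|\le\rho$$

for every job $j$ and every set $Y$ of consecutive leaves. With high probability $D\in\mathcal Q$.

Put $\nu_j(y)=2\hat D_j(y)+2\rho^2$. This measure has total mass at most $3$. It satisfies $Q_j\le\nu_j$ for all $Q\in\mathcal Q$, and $\nu_j\le4D_j+6\rho^2$.

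Greedily group each job's consecutive leaves into *bins*, each of which is a single leaf or has $\nu_j$-mass at most $1/K$. Adjacent bins together have mass above $1/K$. So there are $d\le7nK\le\ell K$ bins in all.

**Arms.** Call two members of $\mathcal Q$ equivalent if their distribution functions agree at all bin boundaries after rounding down to multiples of $1/R$. Choose one representative $Q$ from each of the at most $(R+1)^d$ classes. For each representative, include:

- the *plain* arm $\pi_{Q,0}$;
- for each leaf $I$ and each power of two $\lambda\in[\epsilon/4,1]$, an arm *labelled* $I$, which plays $\pi_{Q,I}$ with probability $\lambda$ and $\pi_{Q,0}$ otherwise.

Let $H$ be $\ell$ plus the logarithm of the number of arms. Then $H=O(\ell^2K)$.

**Filter.** Write $p_{Q,I}$ for the probability that $\pi_{Q,I}$ reaches $I$. Estimate it by simulation on the $R$ sample vectors of the second batch. Retain a labelled arm only if $\lambda\hat p_{Q,I}|I|\in[\epsilon/8,\epsilon]$. Retain all plain arms.

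Let $D'$ be the product of the second batch's empirical marginals. By (1) and Cauchy–Schwarz, with high probability any two of $Q\in\mathcal Q$, $D$ and $D'$ have marginals within $\ell_1$ distance

$$6\rho K^{3/2}\le\ell^{-4}/K.\tag{2}$$

**Lemma 3.4.** *With high probability:*

*(a) Some plain arm has gap at most $2\ell\epsilon$.*

*(b) Every retained labelled arm has $\lambda p_{Q,I}|I|\in[\epsilon/16,2\epsilon]$.*

*(c) If $p^*(I)|I|>\epsilon/2$, some retained arm labelled $I$ has gap at most $6\ell\epsilon$.*

*Proof.* Let $Q$ represent the class of $D$. On consecutive leaves inside a bin with several leaves, both $Q_j$ and $D_j$ are within $2\rho/\sqrt K$ of $\hat D_j$. Their distribution functions therefore differ by at most

$$1/R+4\rho/\sqrt K\le\ell^{-4}\epsilon.$$

By (2) and Lemma 3.2, every $\pi_{Q,I}$ is within $\epsilon$ of optimal for its objective under $D$. Comparing with the policy of Lemma 3.1 gives (a), and also

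$$\Delta(\pi_{Q,I})-8\ell|I|p_{Q,I}\le2\ell\epsilon-8\ell|I|p^*(I).\tag{3}$$

By (1), the square root of every estimated reach probability is accurate to $\sqrt{H/R}\le\sqrt\epsilon/10$. This gives (b). It also shows that every arm with $\lambda p_{Q,I}|I|\in[\epsilon/4,\epsilon/2]$ is retained.

Under the hypothesis of (c), inequality (3) gives $\Delta(\pi_{Q,I})+2\ell\epsilon\le8\ell|I|p_{Q,I}$. In particular $p_{Q,I}|I|\ge\epsilon/4$, so some $\lambda$ puts $\lambda p_{Q,I}|I|$ in $[\epsilon/4,\epsilon/2]$. That arm has gap at most $4\ell\epsilon+2\ell\epsilon$. ∎

### 3.4 Estimating the Arms

Let $c_\pi(y)\in[0,n]$ be the value of $c_0$ for arm $\pi$ on the leaf vector $y$, averaged over the arm's coin. Define its *feature vector* by

$$x_\pi(j,y)=\mathbb E_{D'}[c_\pi\text{ with the leaf of }j\text{ fixed to }y].$$

In inner products with features, a product distribution stands for the concatenation of its marginals. Put $\beta_\pi=\mathbb E_{D'}c_\pi-\langle x_\pi,D'\rangle$ and $\|u\|_\nu^2=\sum_{j,y}\nu_j(y)u(j,y)^2$.

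**Lemma 3.5.** *With high probability, every retained arm satisfies:*

*(a) $|\mathbb E_Dc_\pi-\beta_\pi-\langle x_\pi,D\rangle|\le\zeta:=(\ell K)^{-4}$.*

*(b) $x_\pi=v_\pi+u_\pi$, where each $v_\pi(j,\cdot)$ has total variation at most $27\ell$, and $\|u_\pi\|_\nu=O(\ell^{3/2}/K)$.*

*Proof.* (a) Before filtering, the arms are independent of the second batch. Fix one, and put

$$U_J=\Big\langle c_\pi,\ \bigotimes_{j\in J}(D'_j-D_j)\otimes\bigotimes_{j\notin J}D_j\Big\rangle,\qquad\psi(t)=\sum_Jt^{|J|}U_J.$$

The quantity to be bounded is $\psi(0)-\psi(1)+\psi'(1)=\sum_{|J|\ge2}(|J|-1)U_J$.

For i.i.d. variables $X_i$, symmetrization and the Khintchine and Minkowski inequalities give

$$\Big\|\frac1R\sum_{i=1}^R(X_i-\mathbb EX_i)\Big\|_{L^H}\le2\sqrt{H/R}\,\|X_1\|_{L^H}.$$

Apply this to one job at a time, conditioning on the others. It yields $\|U_J\|_{L^H}\le n(4H/R)^{|J|/2}$. Since $4n^2H\le R$ and $\sum_{k\ge2}(k-1)/k!=1$, the whole sum has $L^H$ norm at most $4n^3H/R\le\zeta/e$. Markov's inequality gives failure probability $e^{-H}$. Take a union bound over the arms.

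(b) For $\pi_{Q,I}$, write

$$c_0=(c_I-8\ell|I|)+8\ell|I|\,\mathbf 1[I\text{ is reached}].$$

In the definition of $x_\pi$, replace $D'$ by $Q$ in the first term and by $D$ in the second. For the component $\pi_{Q,0}$, replace $D'$ by $Q$. By (2), these replacements change each entry by $O(1/K)$.

The terms evaluated under $Q$ form $v_\pi$, and Lemma 3.2(a) with $J=\{j\}$ bounds its variation. The remaining term for job $j$ is $8\ell\lambda|I|q(y)$, where $q(y)\in[0,1]$ has mean $p_{Q,I}$ under $D_j$. By Lemma 3.4(b), its squared $\nu_j$-norm is at most

$$64\ell^2\big(4\lambda p_{Q,I}|I|+6\rho^2K^3\big)=O(\ell^2/K^2).$$

Sum over jobs. ∎

The features have dimension up to $nK^3$. The next lemma pays only for the $d$ bins.

**Lemma 3.6.** *Let $\ell\epsilon\le\delta\le\ell$, and fix a nonempty set of retained arms. With high probability their gaps can be estimated to within $\delta$, up to a common shift. This takes $O(\ell^8K^2/\delta^2)$ plays of these arms and, in expectation, $R$ fresh samples per job.*

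*Proof.* Fix a reference arm $\pi_0$ in the set, and put $z_\pi=x_\pi-x_{\pi_0}$. Let $A$ be the matrix whose $d$ rows are the indicators of the bins. Let $V_0=R\,\mathrm{diag}(1/\nu)$. For $V\succeq V_0$, split $V^{-1}$ into a coarse and a fine part:

$$\Sigma_c=V^{-1}A^\top(AV^{-1}A^\top)^{-1}AV^{-1},\qquad\Sigma_f=V^{-1}-\Sigma_c.$$

The matrices $V^{1/2}\Sigma_cV^{1/2}$ and $V^{1/2}\Sigma_fV^{1/2}$ are complementary orthogonal projections, the first of rank $d$. Moreover $\Sigma_fA^\top=0$ and $\Sigma_f\preceq V_0^{-1}$. For a matrix $\Sigma$, write $\|z\|_\Sigma^2=z^\top\Sigma z$.

*Design.* Put $s=\delta/(\ell^3\sqrt K)$ and start with $V=V_0$. While some arm has $\|z_\pi\|_{\Sigma_c}>s$, append it to a list and add $z_\pi z_\pi^\top$ to $V$.

Note that $\|z_\pi\|^2_{V_0^{-1}}\le3n^3/R\le1$. By the Sherman–Morrison formula, each addition multiplies $\det(AV^{-1}A^\top)$ by

$$1-\frac{\|z_\pi\|^2_{\Sigma_c}}{1+\|z_\pi\|^2_{V^{-1}}}\le1-s^2/2.$$

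After $N$ additions $V\preceq(1+N)V_0$, so the determinant has fallen by a factor of at most $(1+N)^d$. Hence $Ns^2\le2d\log(1+N)$. The loop stops with $N=O(\ell^8K^2/\delta^2)$, and so $\zeta\sqrt N=O(1)$. From now on $V$ denotes the final matrix.

*Estimator.* For each entry $\pi_t$ of the list, play $\pi_t$ and $\pi_0$ once. The difference of their costs, minus $\beta_{\pi_t}-\beta_{\pi_0}$, has the form

$$o_t=\langle z_{\pi_t},D\rangle+\xi_t+\zeta_t.$$

Here $|\zeta_t|\le2\zeta$, and the $\xi_t$ are independent, centered and bounded by $2n$.

For each job, draw an independent $\mathrm{Poisson}(R)$ number of fresh samples. Let $D''$ be the vector of leaf counts divided by $R$. Set

$$\hat\theta=V^{-1}\Big(V_0D''+\sum_tz_{\pi_t}o_t\Big).$$

The estimate for $\pi$ is $\beta_\pi+\langle z_\pi,\hat\theta\rangle$. By Lemma 3.5(a), it suffices to show $|\langle z_\pi,\hat\theta-D\rangle|=O(\delta/\ell)$. We have

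$$\hat\theta-D=\Sigma_c\eta+\Sigma_f\eta+V^{-1}\sum_tz_{\pi_t}\zeta_t,\qquad\eta=V_0(D''-D)+\sum_tz_{\pi_t}\xi_t.$$

*Concentration.* The variables $\sqrt{R/\nu_j(y)}\,(D''_j(y)-D_j(y))$ are independent and centered, with variance at most one. Since $R\nu_j(y)\ge\ell$, Bernstein's inequality bounds each by $O(\sqrt\ell)$, except with probability $2e^{-\ell}$.

Replace each variable by zero when it exceeds that bound. With high probability nothing changes, and each mean moves by $O(e^{-\ell/2})$. The design was fixed before these data were drawn. So for every fixed vector $\omega$ and every $t\ge1$, Hoeffding's inequality gives

$$|\langle\omega,\eta\rangle|=O(\ell\sqrt t)\,\|\omega\|_V\quad\text{except with probability }2e^{-t}.\tag{4}$$

*Coarse part.* Write $\Sigma_c=\sum_{i\le d}\omega_i\omega_i^\top$ with $\|\omega_i\|_V=1$. Apply (4) to each $\omega_i$ with $t=\ell$. By Cauchy–Schwarz, for all arms at once,

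$$|z_\pi^\top\Sigma_c\eta|\le s\cdot O(\ell\sqrt{d\ell})=O(\delta/\ell).$$

*Fine part.* Put $\gamma=(KR)^{-1/2}\le\ell^{-5}\epsilon$. Let $\chi$ be the indicator of a final segment of one job's leaves. After subtracting rows of $A$, it becomes zero or the indicator of part of a bin of mass at most $1/K$. Hence

$$\|\Sigma_f\chi\|_V=\|\chi\|_{\Sigma_f}\le\gamma.$$

There are at most $nK^3$ such vectors, so (4) gives $|\chi^\top\Sigma_f\eta|=O(\ell^{3/2}\gamma)$ for all of them. Up to the row space of $A$, every $v_\pi$ is a combination of these vectors whose absolute coefficients total at most $27\ell n$. Therefore $|v_\pi^\top\Sigma_f\eta|=O(\ell^{7/2}\gamma)$.

Next, $\|u_\pi\|_{\Sigma_f}\le\|u_\pi\|_\nu/\sqrt R=O(\ell^{3/2}\gamma/\sqrt K)$. Apply (4) with $t=H$ to every arm. This gives $|u_\pi^\top\Sigma_f\eta|=O(\ell^{7/2}\gamma)$ as well. So the fine part is $O(\delta/\ell)$. The same norm bounds give $\|z_\pi\|_{\Sigma_f}=O(\ell^2\gamma)$.

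*Nonlinear part.* Since $V\succeq\sum_tz_{\pi_t}z_{\pi_t}^\top$, the last term contributes at most

$$2\zeta\sqrt N\,\|z_\pi\|_{V^{-1}}=O(s+\ell^2\gamma)=O(\delta/\ell).\qquad∎$$

### 3.5 Proof of Theorem 1.1

We may assume $\ell^{9/2}T^{-3/8}\le1$, since otherwise the trivial regret $nT$ suffices. Let $\epsilon_{\min}$ be the smallest power of two that is at least this quantity.

Consider the run up to the first failure of a high-probability event. An arm with gap at most $6\ell\epsilon$ is never discarded. By Lemma 3.4(a), every survivor of phase $\delta$ has gap at most $2\ell\epsilon+10\delta\le12\delta$. The final survivors thus have gap at most $12\ell\epsilon$. By Lemma 3.4(b), a survivor labelled $I$ is a probe for $I$.

By Lemma 3.4(c), every leaf that is not split has $p^*(I)|I|\le\epsilon/2$. The children of a split leaf satisfy the same bound, because their lengths are halved and their reach probabilities do not increase. The trees are therefore adequate for the next epoch. They are trivially adequate for the first.

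Arms played in phase $\delta$ have gap at most $24\delta$. That phase costs $O(\ell^8K^2/\delta)$, which sums to $O(\ell^7K^5)$ over the epoch. The epoch draws $O(nR\log T)$ samples in expectation, at regret $O(\ell^{13}K^5)$ by Lemma 3.3. Summing over epochs and adding the remaining periods gives

$$O\big(\ell^{13}\epsilon_{\min}^{-5/3}+T\ell\epsilon_{\min}\big)=O(\ell^{11/2}T^{5/8}).$$

Gaps are nonnegative, so stopping at period $T$ can only lower this total. A failure has probability at most $1/T$, and every submitted policy costs $O(n)$. Failures therefore add $O(n)$. ∎

## 4 Lower Bound

We prove Theorem 1.2 with unit weights, and rescale sizes and weights at the end.

**The instance.** The jobs are $X,Y,B,U_1,U_2,W,Z$, with the following constraints.

- $X$ precedes $B$.
- Both $X$ and $Y$ precede $U_1$ and $U_2$, which precede $W$.
- All other jobs precede $Z$.

The jobs $B,U_1,U_2,W$ have size $1$. For a small constant $\alpha>0$, put

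$$K=\lceil T^{1/8}\rceil\ge2,\quad h=\frac1{12K},\quad\epsilon=\frac{\alpha}{K^3}\le\frac h4,\quad t_k=3kh,\quad s_k=(1-4h)^k.$$

The size of $X$ is uniform on $t_0,\dots,t_{K-1}$. The size of $Y$ depends on hidden signs $\sigma_0,\dots,\sigma_{K-1}$. It has

- mass $2hs_k+\sigma_k\epsilon$ at $t_k+h$,
- mass $2hs_k-\sigma_k\epsilon$ at $t_{k+1}$,
- the remaining mass $s_K\ge2/3$ at $1$.

All masses of the first two kinds lie in $[h,3h]$.

The size of $Z$ is $3\log T+\xi$, clipped to $[0,6\log T]$, where $\xi$ has density $\varphi(z)=e^{-|z|}/2$. Clipping occurs in some period with probability at most $T^{-2}$. We bound $\bar R_\sigma=\mathbb E\sum_t\min(\Delta(\pi^t),1)$ from below, so we may ignore clipping. We may also give the learner each policy's random seed, and hence treat policies as deterministic.

**Policies reduce to thresholds.** Let $L(x,y)$ be a policy's sum of start times when $X,Y$ have sizes $x,y$.

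A *threshold policy* starts $X$ and $Y$ at time zero, and chooses $t=t(x)\in[x,1]$. If $Y$ is unfinished at time $t$, it starts $B$ then. Otherwise it runs $U_1,U_2$ before $B$. It starts all other jobs as early as possible. Its sum of start times is

$$L^t(x,y)=\max(x,y)+4\max(x,\min(t,y))+4+2\cdot\mathbf 1[y>t].$$

**Lemma 4.1.** *For every policy there are thresholds $t(x)$ with $L(x,y)\ge L^{t(x)}(x,y)$ for all $x,y$.*

*Proof.* Fix $x$. In the run with $y=1$, let $u$ and $v\ge x$ be the start times of $Y$ and $B$. Put $t=\min(1,\max(x,v-u))$, so that $t\le v$. The run with any other $y$ agrees with this one before time $u+y$.

If $v<u+y$, then $B$ starts at $v$, before both $U_1$ and $U_2$. With two machines, one of these starts at time at least $v+1$. So $W$ and $Z$ start no earlier than $v+2$ and $v+3$. Hence $L\ge\max(x,y)+4v+6\ge L^t$.

Otherwise $y\le t$, and $B,U_1,U_2$ all start no earlier than $r=\max(x,y)$. One of them, and also $W$, starts no earlier than $r+1$. Job $Z$ starts no earlier than $r+2$. Hence $L\ge5r+4=L^t$. ∎

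Let $\Phi(t)=4\,\mathbb E\min(t,Y)+2\Pr[Y>t]$. For fixed $x$, the mean of $L^t$ is $\Phi(t)$ plus a constant. Consequently

$$\Delta=\mathbb E[L-L^{t(X)}]+\mathbb E\Big[\Phi(t(X))-\min_{t\ge X}\Phi(t)\Big].\tag{5}$$

The function $\Phi$ has slope at least $8/3$ between atoms, and direct calculation gives

$$\Phi(t_k+h)=\Phi(t_k)-2\sigma_k\epsilon,\qquad\Phi(t_{k+1})\ge\Phi(t_k)+h,\qquad\Phi(1)=\Phi(t_K)+s_K.$$

This has two consequences.

First, say that the policy *guesses* $\sigma_k=+1$ if $t(t_k)\ge t_k+h$, and $\sigma_k=-1$ otherwise. Each wrong guess contributes at least $2\epsilon/K$ to (5).

Second, $\Phi(t)-\Phi(x)=\Omega(t-x)$ whenever $x=t_k$ and $t\ge x+3h$. In that range $\Pr[x<Y\le t]=O(t-x)$. Also, always, $|L^t-L^x|\le4(t-x)+2\cdot\mathbf 1[x<y\le t]$. Define

$$e(x,y)=L-L^{t(x)}+\mathbf 1[t(x)\ge x+3h]\,|L^{t(x)}-L^x|.$$

Then (5) implies

$$|L-L^x|\le12h+2\cdot\mathbf 1[y=x+h]+e(x,y),\qquad\mathbb E\,e(X,Y)=O(\Delta).\tag{6}$$

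**Information costs regret.** Let $q$ be the density of a policy's cost under $\sigma$. Let $q_k$ be that density with $\sigma_k$ flipped.

**Lemma 4.2.** $\sum_k\mathrm{KL}(q\,\|\,q_k)=O(\epsilon^2)\big(1/K+K^2\min(\Delta,1)\big)$.

*Proof.* Revealing $Y$ itself gives divergence $O(K\epsilon^2)$ for each $k$. This settles the case $\Delta\ge1$, so assume $\Delta<1$.

Up to a constant, the cost is $F(X,Y)+\xi$, where $F=L+x+y\ge0$. Since $\mathbb EF=O(1)$, we have $F=O(1)$ with probability at least $1/2$. Therefore $q=\Omega(\varphi)$.

Put $F^0=L^x+x+y$, which is bounded. For every possible $x$, its values at $y=t_k+h$ and $y=t_{k+1}$ differ by $O(h)$. With sums over these two values of $y$, define

$$e_k=\sum_y\mathbb E_X\,e(X,y),\qquad r_k(z)=\sum_y\mathbb E_X\big[\mathbf 1[e(X,y)>1]\,\varphi(z-F(X,y))\big].$$

Each of these values has mass at least $h$. Hence $r_k\le q/h$ and, by (6), $\sum_ke_k=O(K\Delta)$. Also $\int r_k\le e_k$.

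The function $\log\varphi$ is 1-Lipschitz. When $e\le1$, this gives $|\varphi(z-F)-\varphi(z-F^0)|=O(|F-F^0|)\varphi(z)$. When $e>1$, that difference is at most $\varphi(z-F)+O(\varphi(z))$.

Flipping $\sigma_k$ moves mass $2\epsilon$ between the two values of $y$. For these values, the indicator in (6) is nonzero only if $X=t_k$, which has probability $1/K$. Thus

$$|q-q_k|=O(\epsilon)\Big(\big(1/K+\min(e_k,1)\big)\varphi+r_k\Big).$$

Finally, $q_k\ge q/2$. So

$$\mathrm{KL}(q\,\|\,q_k)\le2\int\frac{(q-q_k)^2}{q}=O(\epsilon^2)\big(K^{-2}+Ke_k\big).$$

Sum over $k$. ∎

*Proof of Theorem 1.2.* We claim that $\bar R_\sigma=\Omega(T^{5/8})$ for some $\sigma$. This is immediate unless $\bar R_\sigma\le K^5$ for every $\sigma$, so assume that.

By the chain rule and Lemma 4.2, the divergence between the transcripts under $\sigma$ and under its $k$-th flip, averaged over $k$, is

$$O(\epsilon^2)\big(T/K^2+K\bar R_\sigma\big)=O(\alpha^2).$$

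For small $\alpha$, Pinsker's inequality makes the average total variation distance at most $1/2$. With $\sigma$ uniform, at least $K/4$ guesses are then wrong in each period, in expectation. Hence some $\sigma$ has $\bar R_\sigma\ge\epsilon T/2=\Omega(T^{5/8})$, as claimed.

Divide all sizes by $6\log T$ and all weights by $7$. The result is a valid instance with regret $\Omega(T^{5/8}/\log T)$. ∎

## 5 Conclusion and Future Work

For independent job sizes and known precedence constraints, the optimal adaptive policy for weighted completion time can be learned from costs alone. The regret is polynomial in $n$, and its minimax exponent in $T$ is $5/8$.

Several questions remain. Our lower bound uses precedence constraints, so the exponent without them is open. Our upper bound relies on deliberate idleness, and does not cover learners restricted to work-conserving policies. It would also be valuable to attain this rate efficiently, given an offline approximation algorithm.
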